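# Information Distortion Annealing and the Normalized K-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a worst-case guarantee for annealing of the information distortion function $H(T|Y)+\beta I(X;T)$ with many classes. Suppose that the graph associated with $p(X,Y)$ has $K$ clusters of equal volume with normalized cut at most $\epsilon$, where $\epsilon\ln K$ is positive and below a constant. Let the number of classes be a sufficiently large fixed power of $K$. At a suitable $\beta=1+\Theta(\epsilon)$, take any local maximum that is no worse than the uniform solution. With constant probability, thresholding and merging turn it into at least $0.99K$ clusters with normalized cut $O(\sqrt{\epsilon\ln K})$. For an arbitrary weighted graph we choose $p(X,Y)$ with the help of the first $K$ eigenvectors, and we add restarts and spectral bisections. This gives exactly $K$ clusters with normalized cut $O(\sqrt{\bar\lambda_K\ln K})$, where $\bar\lambda_K$ is the mean of the $K$ smallest Laplacian eigenvalues. The dependence of these bounds on $K$ cannot be improved.

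*Key words:* Clustering, annealing, information distortion, normalized cut, Cheeger inequality.

## 1 Introduction

A standard measure of the quality of a partition of a weighted graph is the normalized cut [2,3],

$$Ncut(A_1,\dots,A_K)=\frac1K\sum_{i=1}^K\frac{links(A_i,V\setminus A_i)}{degree(A_i)}.$$

Here $links(A,B)$ is the total weight between $A$ and $B$, and $degree(A)=links(A,V)$. Exact minimization is NP-hard, but the spectral relaxation is well understood. Cheeger's inequality [4] covers $K=2$. Lee, Oveis Gharan and Trevisan [5] and Louis, Raghavendra, Tetali and Vempala [6] find $\Omega(K)$ disjoint sets of conductance $O(\sqrt{\lambda_K\ln K})$, where $\lambda_K$ is the $K$-th Laplacian eigenvalue. Li [7] recently obtained exactly $K$ such sets. Louis and Makarychev [8] give related bounds by semidefinite programming.

Annealing [9–12] works differently. It keeps a soft assignment $q(\mu|y)$ of the data to $N$ classes. It starts from the uniform assignment and follows local maxima of a cost function while a parameter $\beta$ grows. Its bifurcations have been studied in detail [13,14], and its cost function has been related to cut objectives [15]. These results do not say how good a local maximum is after many bifurcations.

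Gedeon, Parker, Campion and Aldworth [1] linked the two approaches. They replaced the mutual information in the information distortion function by a quadratic function $Z$. The first phase transition then gives the relaxed 2-cut, and the global maximum at $\beta=\infty$ gives the optimal $N$-cut. They also proposed that the intermediate solutions approximate the normalized $K$-cuts for $K\le N$. This proposal carried no error bound, and it concerns the states that an algorithm actually visits.

We prove a quantitative form of this proposal for the original function with mutual information. In the ***forward*** problem $p(X,Y)$ is given. Theorem 1 shows that once $\beta$ passes a threshold set by the best balanced $K$-cut, every local maximum that annealing can reach contains nearly $K$ clusters. Near this threshold their cut has the optimal Cheeger order when $N$ is a large fixed power of $K$. The schedule and the choices made at bifurcations play no role, and no eigengap is assumed. We know of no earlier bound of this kind for annealing with many classes.

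In the ***inverse*** problem a graph is given, and its clusters may have very different sizes. We use the following algorithm.

(1) **Input:** a weighted graph $G$ on $n$ vertices and an integer $2\le K\le n$.

(2) **Output:** a partition into exactly $K$ clusters.

(3) **Algorithm:**

- Construct $p(X,Y)$, weighting each vertex by its squared length in the spectral embedding (section 4).
- Anneal and threshold. Set aside the light clusters and anneal again on the rest.
- Bisect clusters along their first phase transition until there are enough, and then merge (section 3.1).
- Trim each cluster by a sweep (section 4).

Theorem 5 bounds the normalized cut of the output by $O(\sqrt{\bar\lambda_K\ln K})$. This controls the average cluster by the average eigenvalue, whereas [7] controls the worst cluster by the largest eigenvalue.

Several ingredients come from earlier work. Testing a second order condition on a solution of a semidefinite program is familiar from low rank optimization [16]. Information is used as a bounded budget in [17]. The thresholding rule is due to Kleinberg and Tardos [18], and recursive bisection was analyzed in [19]. The radial normalization, the merging and the sweep follow [5]. The new step is Proposition 2, which counts the unstable directions of the information distortion function.

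Section 2 fixes the notation. Sections 3 and 4 treat the forward and the inverse problem. Section 4.1 shows that the logarithm is necessary and that Theorem 1 fails for $Z$. The Appendix contains the stability analysis.

## 2 Preliminaries

### 2.1 Approximate normalized cut

Graphs have $n$ vertices, positive degrees, and symmetric nonnegative weights with $\sum_{u,v}w_{uv}=1$. Loops are allowed. We call $m(A)=degree(A)$ the *mass* of $A$. For a partition we put $cut=\sum_i links(A_i,V\setminus A_i)$.

Let $W$ be the weight matrix and $D$ the diagonal matrix of degrees. Let $0=\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $(D-W)g=\lambda Dg$, and let $\bar\lambda_K=(\lambda_1+\dots+\lambda_K)/K$. We use two known facts.

- Every partition into $K$ clusters has $Ncut\ge\bar\lambda_K$ [3].
- If $n\ge2$, thresholding a second eigenvector gives a nonempty set $A$ with $m(A)\le1/2$ and $links(A,V\setminus A)\le\sqrt{2\lambda_2}\,m(A)$. This is Cheeger's inequality [4].

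For $\theta:V\to\mathbf R^d$ let $\mathcal E(\theta)=\frac12\sum_{u,v}w_{uv}|\theta(u)-\theta(v)|^2$. For real $K\ge2$ define

$$\epsilon_K=\min\Big\{\mathcal E(\theta):\ |\theta(v)|=1\text{ for all }v,\quad \sum_v m(v)\theta(v)\theta(v)^T\preceq \tfrac1K I\Big\}.\tag{1}$$

The dimension $d$ is free, and $\epsilon_K=\infty$ if no such $\theta$ exists.

Problem (1) relaxes the balanced $K$-cut. Indeed, given a partition into parts of mass at most $1/K$, send the parts to orthonormal vectors. This shows $\epsilon_K\le cut$. For $K$ parts of equal mass, $cut=Ncut$.

### 2.2 The annealing problem

Let $X$ and $Y$ be finite random variables, with values of probability zero discarded. Let $V$ be the set of values of $Y$. As in [1], the associated graph has weights

$$w_{uv}=\sum_x\frac{p(x,u)p(x,v)}{p(x)}.\tag{2}$$

Thus $w$ is the law of a pair $(Y,Y')$ of copies of $Y$ that are independent given $X$. We have $m(v)=p(v)$ and

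$$\mathcal E(\theta)=E|\theta(Y)-\bar\theta(X)|^2,\qquad\text{where }\bar\theta(X)=E[\theta(Y)|X].$$

A *state* $q_\mu(y)=q(\mu|y)$, $\mu=1,\dots,N$, defines a class variable $T$ that is independent of $X$ given $Y$. The information distortion function [11,12] is

$$F_\beta(q)=H(T|Y)+\beta I(X;T).$$

All logarithms are natural, so the uniform state has $F_\beta=\ln N$. We take $N\ge2$ and $\beta>1$, and we write

$$s=1-1/\beta,\qquad \Delta=\ln N-H(T|Y)\in[0,\ln N],\qquad J=I(Y;T|X).$$

Call a function $\phi(y,\mu)$ *admissible* if $E[\phi|Y]=0$ and $E[\phi|T]=0$. Put

$$\mathcal D(\phi)=E\big(\phi-E[\phi|X,T]\big)^2,\qquad \|\phi\|^2=\sum_{y,\mu}\phi(y,\mu)^2,\qquad \tau=\frac{s}{nN^3}.$$

We say that $q$ is ***annealed*** if $F_\beta(q)\ge\ln N$ and

$$s\,E\phi^2\le\mathcal D(\phi)+\tau\|\phi\|^2\quad\text{for all admissible }\phi.\tag{3}$$

By Lemma 8 in the Appendix, every local maximum satisfies (3). The value $F_\beta(q)$ does not decrease when we raise $\beta$ or take an ascent step. Hence every local maximum reached from the uniform state by these operations is annealed. The tolerance $\tau$ allows an annealed state to be found in boundedly many steps.

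At the uniform state, (3) with $\tau=0$ says that $s\le\lambda_2$. The first phase transition is therefore the one found in [1].

Since $I(X;T)=I(Y;T)-J$ and $\Delta=I(Y;T)+\ln N-H(T)$, the condition $F_\beta(q)\ge\ln N$ is equivalent to

$$J+\big(\ln N-H(T)\big)\le s\Delta.\tag{4}$$

Let $\sigma$ be the total variation distance between the law of $T$ and the uniform law. By (4) and Pinsker's inequality,

$$2\sigma\le\sqrt{2s\Delta}.\tag{5}$$

### 2.3 From a state to a partition

*Thresholding.* Draw independent pairs $(\mu_j,t_j)$ uniformly from $\{1,\dots,N\}\times[0,1]$. The cell $S_j$ consists of the points $y$ that are not yet assigned and satisfy $q_{\mu_j}(y)>t_j$. Continue until all points are assigned.

The pair that captures $y$ is uniform on $R_y=\{(\mu,t):t<q_\mu(y)\}$. In particular its first coordinate has law $q(\cdot|y)$.

Two points $y,y'$ are separated exactly when the first pair in $R_y\cup R_{y'}$ misses $R_y\cap R_{y'}$. This has probability at most $\sum_\mu|q_\mu(y)-q_\mu(y')|$. Put $r_\mu(x)=P(T=\mu|X=x)$. The triangle inequality, Pinsker's inequality and (4) give

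$$E\,cut\le2E\sum_\mu|q_\mu(Y)-r_\mu(X)|\le\sqrt{8J}\le\sqrt{8s\ln N}.\tag{6}$$

*Merging with floor $\gamma\le1$.* While two parts have mass below $\gamma$, unite them. If one such part remains, call it the remainder and add it to any other part.

Merging does not increase the cut, and all resulting clusters have mass at least $\gamma$. Before the remainder is added, each cluster is either one cell of mass at least $\gamma$, or a union of lighter cells of total mass below $2\gamma$.

## 3 The forward problem

Our main result says that annealing cannot be trapped in a state that is much coarser than a good balanced partition.

**Theorem 1** *For every $\delta\in(0,1/2]$ there is a constant $C$ with the following property. Let $p(X,Y)$ be any distribution, let $K\ge2$ be real, and assume that*

$$N\ge K^C,\qquad s>0,\qquad C\epsilon_K\le s\le\frac1{C\ln N}.$$

*Take any annealed state, threshold it, and merge with floor $1/(CK)$. With probability at least $1/C$ the result has at least $(1-\delta)K$ clusters and*

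$$cut\le C\sqrt{s\ln N},\qquad Ncut\le2C^2\sqrt{s\ln N}.$$

A single run with $N$ classes thus serves every $K\le N^{1/C}$ for which the interval for $s$ is nonempty. If $N=\lceil K^C\rceil$ and $s=C\epsilon$ with $\epsilon\ge\epsilon_K$, the bound is $O(\sqrt{\epsilon\ln K})$.

Inequality (6) already controls the cut. The difficulty is to show that enough clusters have formed. This rests on the next Proposition, which we prove in the Appendix.

**Proposition 2** *Let $q$ be an annealed state, and let $\theta$ map $V$ to unit vectors. Then there are unit vectors $c_1,\dots,c_N$ such that*

$$1-E\langle\theta(Y),c_T\rangle^2\le\frac{6\,\mathcal E(\theta)}{s}+\frac{100(1+\Delta)}{\ln N}+\sqrt{2s\Delta}.\tag{7}$$

**Remark 3** Let $\theta$ send the parts of a partition to coordinate vectors. The squared coordinates of $c_\mu$ then define a rule for guessing the part that contains $Y$ from the class $T$, and (7) bounds the error of this rule. Suppose that $1+\Delta$ is small compared with both $\ln N$ and $1/s$. Then the classes determine, up to a small error, *every* partition whose cut is small compared with $s$.

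**Proof of Theorem 1.** Put $\eta=\delta/404$. Choose $C$ so large that

$$\frac6C+\frac{100}{C\ln2}+\sqrt{\frac2C}\le\frac\eta4,\qquad K^{C\eta/2}>4CK\ \text{ for all }K\ge2.$$

In particular $C\ge100/\eta$. Write $\gamma=1/(CK)$, and note that $s\Delta\le1/C$.

*Case 1: $\Delta\le\eta\ln N$.* Apply Proposition 2 to a minimizer $\theta$ of (1). The right side of (7) is at most $101\eta=\delta/4$. The constraints in (1) give, for every cell,

$$\sum_{y\in S_j}p(y)\langle\theta(y),c_{\mu_j}\rangle^2\le\min\{m(S_j),1/K\}.$$

The sum of the left sides has expectation $E\langle\theta(Y),c_T\rangle^2\ge1-\delta/4$. The sum $\Sigma$ of the right sides is at most $1$. By Markov's inequality, $\Sigma\ge1-\delta/2$ with probability at least $1/2$.

The cells in the remainder contribute less than $\gamma\le\delta/2$ to $\Sigma$. The other cells of any one cluster contribute at most $1/K$, because $2\gamma\le1/K$. So on this event there are at least $(1-\delta)K$ clusters.

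*Case 2: $\Delta>\eta\ln N$.* Put $R=N^{\eta/2}$. We have

$$\Delta=E\ln\big(Nq_T(Y)\big)\le\ln R+P\big(q_T(Y)>R/N\big)\ln N,$$

so $q_T(Y)>R/N$ with probability at least $\eta/2$. By (5), the classes with $p(\mu)>2/N$ have total probability at most $2\sigma\le\eta/4$.

Given $Y$ and $\mu$, the threshold that captures $Y$ is uniform on $[0,q_\mu(Y)]$. Hence, with probability at least $\eta/8$, the pair $(\mu,t)$ that captures $Y$ satisfies $p(\mu)\le2/N$ and $t>R/(2N)$. The cell of such a pair has mass at most $p(\mu)/t<4/R<\gamma$.

The cells lighter than $\gamma$ therefore have expected total mass at least $\eta/8$. With probability at least $\eta/16$ their total mass is at least $\eta/16$. In that event merging produces at least $(\eta/16-\gamma)/(2\gamma)\ge K$ clusters.

In both cases there are at least $(1-\delta)K$ clusters with probability at least $\eta/16$. By (6), the cut exceeds $(32/\eta)\sqrt{8s\ln N}$ with probability at most $\eta/32$. This proves the claims about the number of clusters and the cut. Finally, there are at least $K/2$ clusters, each of mass at least $\gamma$, so $Ncut\le2C\cdot cut$. □

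### 3.1 The exact number of clusters

One thresholded state may miss a few clusters. We recover them by conditioning.

For nonempty $B\subset V$ let $p_B$ be the law of $(X,Y)$ given $Y\in B$. Let $w^B$ and $\mathcal E_B$ be its weights and its energy. From (2),

$$w_{uv}\le m(B)\,w^B_{uv}\qquad(u,v\in B).\tag{8}$$

Conditional expectation minimizes the mean square error, so $m(B)\mathcal E_B(\theta)\le E\big[|\theta(Y)-\bar\theta(X)|^2\,1_{Y\in B}\big]$. For disjoint sets $B_i$ this gives

$$\sum_i m(B_i)\,\mathcal E_{B_i}(\theta)\le\mathcal E(\theta).\tag{9}$$

Let $C_0$ be the constant of Theorem 1 for $\delta=1/2$. Given an integer $K\ge2$ and a number $\epsilon>0$, put $N=\lceil K^{C_0}\rceil$ and perform three steps.

**(a) Anneal.** Start with $B=V$. While $m(B)>4/K$, put $s=C_0\epsilon/m(B)$ and proceed as follows.

- If $s>1/(C_0\ln N)$, make each point of $B$ a cell and empty $B$.
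- Otherwise take any annealed state of $p_B$. Repeat the thresholding and merging of Theorem 1, with $K_B=Km(B)$ in place of $K$, until its conclusion holds. Each cluster $A$ with $m(A)\le4/K$ becomes a cell and is removed from $B$.

On exit, $B$ becomes a cell if it is nonempty.

**(b) Bisect.** Define the score $\nu=\sum_S\min\{1,4Km(S)\}$, where the sum is over cells. Call a cell *large* if $m(S)\ge1/(2K)$. While $\nu<K$, consider the large cells with at least two points. Choose the one for which the graph of $p_S$ has the least $\lambda_2$, and split it by Cheeger's inequality.

**(c) Merge.** Merge with floor $1/(8K)$. Then unite clusters arbitrarily until $K$ remain.

**Theorem 4** *Let $K\ge2$ be an integer, and let $\epsilon>0$ satisfy $\epsilon\ge\epsilon_K$. Whichever annealed states are used, steps (a)–(c) return exactly $K$ clusters. Each has mass at least $1/(8K)$, and $cut\le C_1\sqrt{\epsilon\ln K}$ for an absolute constant $C_1$.*

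**Proof.** Fix a minimizer $\theta$ of (1).

*Step (a).* The restriction of $\theta$ to $B$ satisfies the constraints of (1) for $p_B$ and $K_B$. By (9) its energy is at most $\epsilon/m(B)$. Therefore Theorem 1 applies.

It yields at least $K_B/2$ clusters, and fewer than $K_B/4$ of them have $m(A)>4/K$. Each cluster has conditional mass at least $1/(C_0K_B)$. So each round multiplies $m(B)$ by at most $1-1/(4C_0)$.

By (8), a round increases the cut by at most

$$m(B)\,C_0\sqrt{s\ln N}=C_0^{3/2}\sqrt{m(B)\,\epsilon\ln N}.$$

These terms decrease geometrically. If $B$ is broken into points, then $m(B)<C_0^2\epsilon\ln N$, and the cut increases by at most $m(B)\le C_0\sqrt{\epsilon\ln N}$. The cut after step (a) is thus $O(\sqrt{\epsilon\ln K})$.

The constraints in (1) force every point to have mass at most $1/K$. Hence all cells have mass at most $4/K$.

*Step (b).* Suppose $\nu<K$. Let $b$ be the number of large cells and $m_0$ the total mass of the other cells. Then $\nu\ge b+2Km_0$, so $b<K$ and $m_0<(K-b)/(2K)$.

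Let $\Pi$ be the orthogonal projection onto the span of the means of $\theta$ over the large cells. By (1), $E|\Pi\theta|^2\le b/K$, and so $E|\theta-\Pi\theta|^2\ge(K-b)/K$. It follows that

$$\sum_{S\text{ large}}m(S)\,\mathrm{Var}(\theta\,|\,Y\in S)\ge\frac{K-b}{K}-m_0\ge\frac{K-b}{2K}.$$

The energy of $\theta$ on a cell is at least its variance there times the second eigenvalue of the cell. By (9), some large cell $S$ with at least two points has $\lambda_2\le2K\epsilon/(K-b)$.

The split removes from $S$ a set of mass $z\le m(S)/2\le2/K$. By (8) it increases the cut by at most $4z\sqrt{K\epsilon/(K-b)}$. The larger part of $S$ still scores $1$, so the score grows by $h=\min\{1,4Kz\}$.

Now $z\le2h/K$ and $K-b\ge\max\{1,K-\nu\}$. The function $\max\{1,K-\nu\}^{-1/2}$ is nondecreasing in $\nu$, and the final score is below $K+1$. The total increase of the cut is therefore at most

$$8\sqrt{\frac\epsilon K}\int_0^{K+1}\frac{d\nu}{\sqrt{\max\{1,K-\nu\}}}=16\sqrt\epsilon.$$

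The step terminates because each split adds a cell.

*Step (c).* We now have $\nu\ge K$. The cells in the remainder score less than $1/2$ in total. The other cells of any one cluster score at most $1$ in total. So merging leaves at least $K$ clusters. □

## 4 The inverse problem

Now let a graph $G$ be given. In the construction of [1], $X$ ranges over the edges and $p(y)$ is proportional to the degree. Theorem 4 then compares the output only with balanced partitions. A different choice of $p(y)$ removes this restriction.

Fix $2\le K\le n$. We assume $\bar\lambda_K>0$, since otherwise $G$ has at least $K$ components. Let $g_1=1,g_2,\dots,g_K$ be eigenvectors for $\lambda_1,\dots,\lambda_K$, orthonormal with respect to the degrees $m(v)$ of $G$. Put

$$g(v)=(g_1(v),\dots,g_K(v)),\qquad a_v=|g(v)|\ge1.$$

Then $\sum_v m(v)a_v^2=K$.

The variable $X$ has one value $x_{uv}$ for each edge $\{u,v\}$ with $u\ne v$, and we set

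$$p(x_{uv},u)=p(x_{uv},v)=\frac{w_{uv}\min\{a_u,a_v\}^2}{K}.\tag{10}$$

It also has one value $x_v$ for each vertex, which occurs only together with $Y=v$. We choose $p(x_v,v)$ so that $p(v)=m(v)a_v^2/K$. This value is nonnegative by (10). All other joint probabilities are zero.

**Theorem 5** *Let $G$ be any weighted graph, let $2\le K\le n$, and assume $\bar\lambda_K>0$. Apply steps (a)–(c) to the distribution (10), with $\epsilon=\bar\lambda_K$ and any annealed states. In each resulting cluster $B_j$, keep the nonempty set $A_j=\{v\in B_j:a_v>t_j\}$ with the least ratio $links(A_j,V\setminus A_j)/degree(A_j)$. Add all other vertices to the set of largest degree. This partition of $G$ has exactly $K$ clusters, and*

$$Ncut\le C_2\sqrt{\bar\lambda_K\ln K}\le C_2\sqrt{OPT_K\ln K}.$$

*Here $C_2$ is an absolute constant and $OPT_K$ is the least normalized $K$-cut of $G$.*

**Proof.** The graph associated with (10) has off-diagonal weights $\tilde w_{uv}=w_{uv}\min\{a_u,a_v\}^2/(2K)$. The unit vectors $\theta(v)=g(v)/a_v$ satisfy $\sum_vp(v)\theta(v)\theta(v)^T=I/K$. Moreover

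$$|g(u)-g(v)|^2=(a_u-a_v)^2+a_ua_v|\theta(u)-\theta(v)|^2,\tag{11}$$

and $\frac12\sum w_{uv}|g(u)-g(v)|^2=K\bar\lambda_K$. So the energy of $\theta$ in the graph $\tilde w$ is at most $\bar\lambda_K/2$.

Theorem 4 now gives clusters $B_1,\dots,B_K$ whose cut $\kappa$ in the graph $\tilde w$ is at most $C_1\sqrt{\bar\lambda_K\ln K}$. The functions $h_j=a^2 1_{B_j}$ satisfy $\sum_v m(v)h_j(v)\ge1/8$.

Let $\rho_j$ be the ratio of $A_j$. Integration over the level sets of $h_j$ gives

$$\rho_j\le\frac{\frac12\sum_{u,v}w_{uv}|h_j(u)-h_j(v)|}{\sum_vm(v)h_j(v)}.$$

The sum $\sum_j|h_j(u)-h_j(v)|$ equals $|a_u^2-a_v^2|$ if $u$ and $v$ lie in the same cluster. Otherwise it is larger by $2\min\{a_u,a_v\}^2$. By (11) and the Cauchy–Schwarz inequality,

$$\tfrac12\sum_{u,v}w_{uv}|a_u^2-a_v^2|\le\sqrt{K\bar\lambda_K}\,\sqrt{2K}.$$

Hence $\sum_j\rho_j\le8K\big(\sqrt{2\bar\lambda_K}+2\kappa\big)$.

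The enlarged set is the complement of the other $K-1$ sets. Its boundary is at most the sum of their boundaries, and its degree is at least each of their degrees. Its ratio is therefore at most $\sum_j\rho_j$. We conclude that $Ncut\le16\big(\sqrt{2\bar\lambda_K}+2\kappa\big)$. The second inequality of the Theorem follows from $\bar\lambda_K\le OPT_K$. □

### 4.1 Illustrative examples

**Example 6** *The logarithm is necessary.* We use the noisy cube, as in [5]. Let $K\ge4$ and $\epsilon=1/\ln K$. Let $Y$ be uniform on $\{\pm1\}^K$, and let $X$ be a copy of $Y$ with independent noise and correlation $\sqrt{1-\epsilon}$ in each coordinate.

Then $\lambda_2=\lambda_K=\epsilon$, and $\theta(y)=y/\sqrt K$ shows that $\epsilon_K\le\epsilon$. Hypercontractivity [20] gives $links(A,A)\le m(A)^{2/(2-\epsilon)}$ for every set $A$.

At least half of the clusters of any $K$-partition have mass at most $2/K\le K^{-1/2}$. So every $K$-partition has $Ncut\ge(1-e^{-1/4})/2$. Thus $\ln K$ cannot be replaced by $o(\ln K)$ in Theorems 4 and 5. The same argument applies, for large $K$, to partitions into at least $K/2$ clusters.

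The uniform state is annealed here whenever $s\le\epsilon$. The lower bound on $s$ in Theorem 1 is therefore also of the right order.

**Example 7** *Mutual information cannot be replaced by $Z$.* In natural units the function of [1] is

$$Z=\frac12\Big(\sum_\mu\frac{\sum_{u,v}w_{uv}q_\mu(u)q_\mu(v)}{p(\mu)}-1\Big).$$

Let $X$ be a uniform edge of a cycle of length $n=2NM$, with $M$ even, and let $Y$ be a uniform endpoint of $X$. Label consecutive pairs of vertices by $1,\dots,N$ periodically. Maximize $H(T|Y)+\beta Z$, for $\beta\ge1$, over the states in which each vertex gives probability at least $1-N^{-3}$ to its own label.

In this region $p(y)^{-1}\partial Z/\partial q_\mu(y)$ equals $3N/8+O(1)$ for the label of $y$. It is at most $-N/8+O(1)$ for the other labels. If the constraint at $y$ were tight, some other label would have probability at least $N^{-4}$. Moving probability from that label to the label of $y$ loses entropy at rate at most $4p(y)\ln N$. For large $N$ this move increases the function.

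So no constraint is tight, and the maximizer is a local maximum among all states. Its value is at least $(3N/4-1)/2>\ln N$.

With probability at least $1-2/N$, thresholding returns the periodic labeling. Any merging of its classes into two or more clusters has $cut\ge1/(2N)$. But $\epsilon_4=O(1/n)$, so for fixed large $N$ and $M\to\infty$ the conclusion of Theorem 1 fails. We do not claim that a particular schedule reaches this local maximum.

## 5 Conclusions

The intermediate states of information distortion annealing contain approximate normalized $K$-cuts with the optimal Cheeger dependence on $K$. Two properties of these states are responsible. They are at least as good as the uniform state, which limits the weight of the cut edges. They are also stable, which forces the classes to separate whenever a good balanced partition exists. Reweighting the vertices extends the guarantee to all graphs, and restarts and bisections make the number of clusters exact.

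The guarantees concern stable states at finite $\beta$. They do not cover unstable branches or the limit $\beta\to\infty$. The exponent $C$ in $N\ge K^C$ is large and has not been optimized. We do not know whether $N=O(K)$ classes suffice.

## 6 Appendix

**Lemma 8** *Every local maximum of $F_\beta$ satisfies (3). If $\beta\le2$, an annealed state can be reached from the uniform state in at most $8\tau^{-2}\ln N$ ascent steps. Each step requires one symmetric eigenvalue computation.*

**Proof.** Condition (3) says that a quadratic form is nonnegative on a subspace, so it can be tested by an eigenvalue computation. Suppose that it fails for an admissible $\phi$ with $\|\phi\|=1$.

For $0<t\le1$ the functions $q^\pm=q(1\pm t\phi)$ are states with the same law of $T$ as $q$. They change $r$ to $r(1\pm t\bar\phi)$, where $\bar\phi=E[\phi|X,T]$.

Put $k(z)=(1+z)\ln(1+z)+(1-z)\ln(1-z)$. Then $z^2\le k(z)\le z^2+z^4$ for $|z|\le1$. Since $E\bar\phi^2=E\phi^2-\mathcal D(\phi)$, we obtain

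$$\begin{aligned}F_\beta(q^+)+F_\beta(q^-)-2F_\beta(q)&=\beta Ek(t\bar\phi)-Ek(t\phi)\\&\ge\beta t^2\big(sE\phi^2-\mathcal D(\phi)\big)-t^4\ \ge\ \tau t^2-t^4.\end{aligned}$$

This is positive for all small $t$, so $q$ is not a local maximum.

For $t^2=\tau/2$, one of the states $q^\pm$ gains at least $\tau^2/8$. The total gain is at most $\ln N$, because $F_\beta-\ln N=\beta I(X;T)-\Delta\le(\beta-1)\Delta$. □

Write $L=\ln N$. Inequality (7) is trivial for $L<8$, so we assume $L\ge8$.

A class can be perturbed almost freely where it holds only a small share of each point. We select this region with a cutoff. Let $\chi(u)=1$ for $u\le N^{-1/2}$ and $\chi(u)=0$ for $u\ge N^{-1/4}$, and let $\chi$ be affine in $\ln u$ in between. Put

$$f(u)=u\chi(u),\qquad \ell(u,v)=u\ln(u/v)-u+v.$$

With this notation $J=E\sum_\mu \ell(q_\mu(Y),r_\mu(X))$.

**Lemma 9** *For $u,v\in[0,1]$,*

$$u\big(\chi(u)-\chi(v)\big)^2\le\frac8L\,\ell(u,v),\qquad\big(f(u)-f(v)\big)^2\le\frac8L\,\ell(u,v).$$

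*Moreover, every state satisfies $P\big(q_T(Y)>N^{-1/2}\big)\le2(1+\Delta)/L$.*

**Proof.** It suffices to treat $u,v>0$. Let $t=|\ln(u/v)|$ and $\omega=L/4\ge2$. The ratio $\ell(u,v)/u$ equals $e^t-1-t$ or $e^{-t}-1+t$. Both expressions are at least $t^2/(2+t)$. Also

$$\big(\chi(u)-\chi(v)\big)^2\le\min\Big\{1,\frac{t^2}{\omega^2}\Big\}\le\frac{2+\omega}{\omega^2}\cdot\frac{t^2}{2+t}.$$

Since $(2+\omega)/\omega^2\le8/L$, the first inequality follows.

The function $f$ is 1-Lipschitz and vanishes beyond $N^{-1/4}$. Hence

$$(f(u)-f(v))^2\le4N^{-1/4}(\sqrt u-\sqrt v)^2.$$

The second inequality follows from $(\sqrt u-\sqrt v)^2\le \ell(u,v)$ and $N^{-1/4}\le2/L$.

Finally, $\ln(Nq_T(Y))$ has mean $\Delta$. Its negative part has mean at most $1$, because $u\ln(1/(Nu))\le1/N$. Markov's inequality for the positive part, at level $L/2$, gives the last claim. □

**Proof of Proposition 2.** We build one test function for each class and each coordinate of $\theta$. Admissibility imposes only $N$ linear conditions on their span. We show that this leaves, on average, one direction per class.

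*Test functions.* Let $\theta$ take values in $\mathbf R^d$. For $z=(z_1,\dots,z_N)\in(\mathbf R^d)^N$ define

$$\psi_z(y,\mu)=\chi(q_\mu(y))\langle z_\mu,\theta(y)\rangle,\qquad \xi_z(y)=\sum_\mu q_\mu(y)\psi_z(y,\mu),\qquad\phi_z=\psi_z-\xi_z.$$

Then $E[\phi_z|Y]=0$, and

$$E\phi_z^2+E\xi_z^2=E\psi_z^2=z^TMz.$$

Here $M$ is block diagonal with blocks $M_\mu=E\big[q_\mu\chi(q_\mu)^2\theta\theta^T\big]$.

The conditions $E[\phi_z1_{T=\mu}]=0$ define a subspace $\mathcal C$ of codimension at most $N$. For $z\in\mathcal C$ the function $\phi_z$ is admissible, and (3) gives

$$z^TMz\le Q(z):=\frac{\mathcal D(\phi_z)+\tau\|\phi_z\|^2}{s}+E\xi_z^2.\tag{12}$$

The quadratic form $Q$ is positive semidefinite on all of $(\mathbf R^d)^N$.

*The trace of $Q$.* The $d$ coordinate vectors of block $\mu$ give the components of the vector valued function

$$\Phi_\mu=\chi(q_\mu)\,(1_{T=\mu}-q_\mu)\,\theta.$$

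We compare it with $\Psi_\mu=\chi(r_\mu)(1_{T=\mu}-r_\mu)\bar\theta$, which depends only on $(X,T)$. The difference is

$$\Phi_\mu-\Psi_\mu=\chi(q_\mu)(1_{T=\mu}-q_\mu)(\theta-\bar\theta)+\big(\chi(q_\mu)-\chi(r_\mu)\big)1_{T=\mu}\,\bar\theta-\big(f(q_\mu)-f(r_\mu)\big)\bar\theta.$$

We have $|\bar\theta|\le1$ and $\sum_\mu E[(1_{T=\mu}-q_\mu)^2|X,Y]\le1$. By Lemma 9, the trace of the form $\mathcal D(\phi_z)$ is at most

$$\sum_\mu E|\Phi_\mu-\Psi_\mu|^2\le3\,\mathcal E(\theta)+\frac{48J}{L}.$$

The trace of $\|\phi_z\|^2$ is at most $nN^2$, since $|\Phi_\mu|\le1$. The trace of $E\xi_z^2$ is $E\sum_\mu f(q_\mu)^2\le N^{-1/4}\le2/L$. Using $J\le s\Delta$ from (4), we get

$$\mathrm{tr}\,Q\le\frac{3\,\mathcal E(\theta)}{s}+\frac{48\Delta+3}{L}.\tag{13}$$

*Counting directions.* By Cauchy interlacing, the sum of all but the $N$ largest eigenvalues of $M$ is at most the trace of the restriction of $M$ to $\mathcal C$. By (12) this is at most $\mathrm{tr}\,Q$.

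Choose an eigenbasis of $M$ block by block. The eigenvectors of the $N$ largest eigenvalues span subspaces $U_\mu\subset\mathbf R^d$ with $\sum_\mu\dim U_\mu=N$. The sum of the remaining eigenvalues equals

$$E\big[\chi(q_T(Y))^2\,\mathrm{dist}(\theta(Y),U_T)^2\big].$$

The last claim of Lemma 9 removes the cutoff, and (13) gives

$$\alpha:=E\,\mathrm{dist}(\theta(Y),U_T)^2\le\frac{3\,\mathcal E(\theta)}{s}+\frac{50(1+\Delta)}{L}.\tag{14}$$

Let $\mathcal N_0$ be the set of classes with $U_\mu=0$, and let $\mathcal N_2$ be the set of classes with $\dim U_\mu\ge2$. The dimensions sum to $N$, so $|\mathcal N_2|\le|\mathcal N_0|$. Since $\theta$ has unit length, $P(T\in\mathcal N_0)\le\alpha$. Therefore

$$P(T\in\mathcal N_2)\le\frac{|\mathcal N_0|}{N}+\sigma\le\alpha+2\sigma.$$

Let $c_\mu$ be a unit vector spanning $U_\mu$ when $\dim U_\mu=1$, and any unit vector otherwise. For $\mu\notin\mathcal N_2$ we have $1-\langle\theta,c_\mu\rangle^2\le\mathrm{dist}(\theta,U_\mu)^2$. Hence

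$$1-E\langle\theta(Y),c_T\rangle^2\le2\alpha+2\sigma.$$

Together with (5) and (14), this proves (7). □

## References

[1] T. Gedeon, A. E. Parker, C. Campion and Z. Aldworth, Annealing and the normalized N-cut, *Pattern Recognition* 41 (2008).

[2] J. Shi and J. Malik, Normalized cuts and image segmentation, *IEEE Trans. Pattern Analysis and Machine Intelligence* 22 (2000) 888–905.

[3] S. X. Yu and J. Shi, Multiclass spectral clustering, *International Conference on Computer Vision*, 2003.

[4] F. R. K. Chung, *Spectral Graph Theory*, Amer. Math. Soc., 1997.

[5] J. R. Lee, S. Oveis Gharan and L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, *J. ACM* 61 (2014), arXiv:1111.1055.

[6] A. Louis, P. Raghavendra, P. Tetali and S. Vempala, Many sparse cuts via higher eigenvalues, *STOC*, 2012, arXiv:1111.0965.

[7] Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369, 2026.

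[8] A. Louis and K. Makarychev, Approximation algorithm for sparsest k-partitioning, *SODA*, 2014.

[9] K. Rose, Deterministic annealing for clustering, compression, classification, regression, and related optimization problems, *Proc. IEEE* 86 (1998) 2210–2239.

[10] N. Tishby, F. Pereira and W. Bialek, The information bottleneck method, *37th Allerton Conference*, 1999.

[11] A. G. Dimitrov and J. P. Miller, Neural coding and decoding: communication channels and quantization, *Network* 12 (2001) 441–472.

[12] T. Gedeon, A. Parker and A. Dimitrov, Information distortion and neural coding, *Canadian Applied Math. Quarterly* 10 (2003) 33–69.

[13] A. Parker and T. Gedeon, Bifurcation structure of a class of $S_N$-invariant constrained optimization problems, *J. Dynamics and Diff. Eq.* 16 (2004) 629–678.

[14] T. Gedeon, A. Parker and A. Dimitrov, The mathematical structure of information bottleneck methods, *Entropy* 14 (2012).

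[15] A. Raj and C. H. Wiggins, An information-theoretic derivation of min-cut-based clustering, *IEEE Trans. Pattern Analysis and Machine Intelligence* 32 (2010).

[16] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, *COLT*, 2017.

[17] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *FOCS*, 2011.

[18] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *J. ACM* 49 (2002).

[19] R. Kannan, S. Vempala and A. Vetta, On clusterings: good, bad and spectral, *J. ACM* 51 (2004).

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
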